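\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sym}[1]{\textsc{#1}}

\begin{document}

\title{\LARGE \bf Distributed Optimization over Directed Networks with Finite-State Nodes and Unbounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a sum of quadratic costs with bounded integer coefficients can be minimized, up to the quantization level, by deterministic anonymous nodes that work asynchronously, use one-way links, and have a memory that does not grow with the network. The answer depends on how a link delivers data. Suppose first that each link preserves order and ends in a two-message buffer that silently discards any excess. We give an algorithm that succeeds on every fixed strongly connected digraph under arbitrary finite delays, with messages of constant size. Nodes can tell their own links apart but know nothing about the size, the diameter or the delays. Their outputs settle in finite time; they do not detect this, and no polynomial time bound is claimed. Suppose instead that a node only samples the latest value on each link. We prove that the problem is then unsolvable, already on directed rings: only functions of the set of input values, such as the maximum, can be computed. A known delay bound $\B$ restores solvability. For bounded degrees and any fixed, sufficiently large message alphabet, the memory that is necessary and sufficient is $\log_2\B\pm O(1)$ bits per node. We characterize the computable functions for both kinds of links and apply the algorithm to exact integer task scheduling.
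\end{abstract}

\section{Introduction}

Load balancing in a data center and model aggregation in federated learning both require a network to compute a weighted average, that is, to minimize a sum of quadratic costs. In a large network one would like every node to run the same small program, with no identifiers, no common clock and no parameters that depend on the rest of the system.

Quantized algorithms \cite{KBS} are a step in this direction. For directed networks, Rikos \emph{et al.}~\cite{Rikos} give randomized algorithms that exchange only integers, reach the quantized optimum in finite time and then stop. Their asynchronous algorithm uses a known diameter and a known bound $\B$ on the processing delays. Its integers also grow with the network, because mass from many nodes can gather at one. Later work keeps the messages short \cite{PPACDC,Blanc}, but does not bound the memory of a node independently of the network size.

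Averaging with such a memory is possible over two-way links \cite{HOT}. There, asynchrony is harmless, since a slow node can make its neighbors wait \cite{Nakamura,Czerner}. Over a one-way link it cannot. The sender may run ahead by a number of rounds that grows with the network, and the receiver has no room for the backlog, so information is lost. We determine what can be computed despite this loss, and whether a delay bound is needed.

\textbf{Main Contributions.}
All results concern deterministic anonymous nodes with bounded inputs and locally numbered links.
\begin{itemize}
\item For links that end in two-message buffers, we give a finite-state algorithm whose outputs settle on the quantized optimum on every strongly connected digraph, under unbounded processing and transmission delays (Algorithm~\ref{alg1}, Theorem~\ref{thm1}).
\item For sample-and-hold links, we prove that an algorithm with $N$ states and $\mu$ distinct messages fails on some directed ring once delays can reach $2N4^{\mu}$. Even approximate averaging is impossible without a delay bound (Theorem~\ref{thm2}).
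\item We match this bound, for fixed degrees and a fixed, sufficiently large $\mu$, up to an additive constant number of bits (Algorithm~\ref{alg2}, Theorem~\ref{thm3}).
\item We characterize the functions computable under unbounded delays for both kinds of links (Corollary~\ref{cor1}), and obtain exactly optimal integer task allocations over buffered links (Corollary~\ref{cor2}).
\end{itemize}

Algorithm~\ref{alg1} uses several known devices. Waiting for one message on each link is the usual synchronizer \cite{Awerbuch}, and we analyze it as a marked graph \cite{Commoner}. Two spanning forests are built by link reversal \cite{GB} and by rotor walks \cite{Priezzhev}. A silent leader resigns when it hears others, as in beeping protocols \cite{VZ}, and a tree serves as the tape of a Turing machine, as in \cite{AEK}. Graph coverings go back to \cite{Angluin}. The main new step is to let the synchronizer overflow. It can do so only finitely often, after which the execution is a synchronous one on a covering digraph, started from a corrupted state. The rest of the algorithm is designed to recover from that corruption.

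\textbf{Paper Organization.}
Sections~\ref{sec:not} and~\ref{sec:prob} give the model and the problem. Section~\ref{sec:sol} presents the algorithms and the theorems. Section~\ref{sec:app} treats applications and earlier results, and Section~\ref{sec:conc} concludes. The main proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:not}

\textbf{Notation.}
The length of a list $w$ is $|w|$. The \emph{frequency} of a value in $w$ is its number of occurrences divided by $|w|$. We consider functions $F$ that map lists over a finite input set to a finite output set and ignore the order of the list. Such a function is \emph{frequency-based} if it depends only on the frequencies, and \emph{set-based} if it depends only on which values occur.

\textbf{Network Preliminaries.}
The network is a digraph $\mathcal{G}_d=(\mathcal{V},\mathcal{E})$ with $n\ge2$ nodes. Node $v_j$ has in-degree $\mathcal{D}_j^-$ and out-degree $\mathcal{D}_j^+$. The ends of its links are called its in-ports and out-ports. A \emph{finite-state algorithm} assigns a deterministic finite automaton to each pair of degrees. The input of a node determines its initial state, and its state determines its output.

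At each time step an adversary activates some of the nodes. Every node is activated infinitely often, and only activated nodes change state. The schedule is \emph{$\B$-bounded} if every node is activated in any $\B$ consecutive steps. We consider two kinds of links.

\emph{Buffered links.} A node may send one message through each out-port at time $0$ and at each activation. The messages on a link arrive in order, between steps, after arbitrary finite delays. They enter a buffer with room for two. If a third arrives, the adversary discards one of the three and nobody is notified. An activated node reads and empties its buffers. Since delivery may be immediate, an algorithm cannot rely on the links for storage.

\emph{Sample-and-hold links.} Each out-port displays a message determined by the state of its node. An activated node reads the messages displayed to it at the beginning of the step. Thus each node works with the latest values of its in-neighbors, as in classical asynchronous iterations \cite{BT}.

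\section{Problem Formulation}\label{sec:prob}

Fix an integer $K\ge1$. Node $v_j$ holds integers $\alpha_j\in[1,K]$ and $\rho_j\in[-K,K]$, which define the cost $f_j(x)=\frac12\alpha_j(x-\rho_j)^2$. The sum of the costs is minimized at
\begin{equation}
x^*=\frac{\sum_{j}\alpha_j\rho_j}{\sum_{j}\alpha_j}.
\end{equation}
An algorithm \emph{computes} $F$ if, in every admissible execution, all outputs are equal to $F$ of the list of inputs from some time on.

\medskip
\noindent\textbf{P1:} \emph{Compute $\lfloor x^*\rfloor$ with a finite-state algorithm.}
\medskip

A finer quantization level is obtained by scaling the $\rho_j$. We do not ask the nodes to stop, since anonymous nodes without global information cannot do so even on synchronous rings \cite{ASW,HOT}.

\section{Finite-State Distributed Solution}\label{sec:sol}

We make the following assumptions.

\begin{assum}\label{as1}
The digraph is fixed and strongly connected.
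\end{assum}

\begin{assum}\label{as2}
Each node has a fixed, arbitrary numbering of its in-ports and of its out-ports.
\end{assum}

Assumption~\ref{as1} lets every input reach every node. Assumption~\ref{as2} is the directed version of the port model of \cite{HOT}. A node does not know where its ports lead.

\subsection{Solution over Buffered Links}

Algorithm~\ref{alg1} is built from a deterministic Turing machine $M$ that works in linear space. The machine maps a list $w$ of $b$-bit inputs to an equally long list $M(w)$ of $b$-bit outputs. For P1 we have $b=O(\log 2K)$, and $M$ writes the quantized optimum of $w$ in every position. Constants below depend only on $M$.

The plan is as follows. Some nodes are \emph{leaders}, and each leader runs $M$ on a tree of nodes. Leaders announce all that they do. Any difference between their announcements eliminates a leader, but never the last one. In the end all trees hold the same data, so each has the frequencies of the whole network.

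\smallskip\noindent
\textbf{Step 1. Forming Rounds.}
A node keeps a one-message \emph{inbox} for each in-port. When all inboxes are occupied it performs a \emph{round}: it reads and empties them, executes Steps 2--6, and sends one message through each out-port. That message carries all the signals described below. If an inbox would hold two or more messages, they are replaced by the default message $\bot$. This message contains a mark and a token (Step~3) and nothing else.

\smallskip\noindent
\textbf{Step 2. Eliminating Leaders.}
A node \emph{beats} by sending a beat signal through all its out-ports. For each in-port it counts the beats read in the rounds after its own last beat. If a count reaches two, the node makes a \emph{forced} beat and, if it is a leader, resigns permanently. Otherwise it makes a \emph{voluntary} beat if it is a leader and is \emph{on} (Step~4).

\smallskip\noindent
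\textbf{Step 3. Building Two Forests.}
An in-port becomes marked when a \emph{mark} is read on it. A non-leader whose in-ports are all marked \emph{flips}: it unmarks them and sends a mark through every out-port. The \emph{parent} of a non-leader is the in-neighbor at its lowest unmarked in-port.

Each node also has a \emph{rotor} that points to one of its out-ports. A non-leader that has just resigned, or has read at least one \emph{token}, \emph{turns}: it advances the rotor cyclically and sends one token through the new port. Leaders discard tokens. Every non-leader tells the out-neighbor at its rotor that it points there.

Eventually the parents define an \emph{out-tree} from each leader, and the rotors define an \emph{in-tree} to each leader. The two trees of a leader need not contain the same nodes.

\smallskip\noindent
\textbf{Step 4. Announcing Symbols.}
Leaders announce symbols numbered $1,\dots,J$, which are listed in Step~5. Let $\beta=32J$. Every node has two clocks and sends their ticks through all its out-ports.
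\begin{itemize}
\item The \emph{first clock} of a leader ticks in every round. That of a non-leader ticks once for every $\beta$ ticks read from its parent's first clock.
\item The \emph{second clock} has as sources the first clocks of all in-neighbors and the second clocks of the non-leaders whose rotors point to the node. It ticks as soon as it has read at least $\beta$ ticks of every source since its own last tick.
\end{itemize}
A leader begins a new \emph{slot} in the round after each tick of its second clock. It announces symbol $j$ by a \emph{frame}: it is on for $j$ slots and then off for $j$ slots. Frames follow one another without gaps.

\smallskip\noindent
\textbf{Step 5. Reading and Writing the Out-Tree.}
Each node has $b$ \emph{cells}. A cell has a read-only part (one input bit, and a flag for the node's first cell) and a writable part (a work symbol and one output bit). The node also has a status $g\in\{0,1,2\}$ and a \emph{pointer}. The pointer runs through the out-ports, then through the cells, and stops at a final position.

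A leader is always \emph{selected}. A non-leader is selected when it reads a select bit from its parent. A selected node with $g\ne0$ whose pointer is at an out-port sends a select bit through that port. Any other selected node is a \emph{cursor}.

A cursor \emph{shows} \sym{port} if its pointer is at a port, and the content of the cell if its pointer is at a cell. At the final position it shows \sym{done} if it is a leader and \sym{end} otherwise. A node that reads a select bit from an in-neighbor other than its parent also shows \sym{end}. In each round, the \emph{report} of a node is the set of values it shows, united with the reports it reads. Non-leaders send their report through the rotor port.

A leader issues and executes \emph{commands}. A non-leader executes and forwards each command read from its parent. In both cases the node executes the command before it updates whether it is selected or a cursor. The commands are:
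\begin{itemize}
\item \sym{reset}: all nodes set $g=0$ and move their pointers to the first position.
\item \sym{down}: nodes with $g=1$ set $g=2$; then the cursor sets $g=1$.
\item \sym{back}: nodes with $g=1$ advance their pointers; then all nodes set $g=0$.
\item \sym{write}$(c)$: a cursor whose pointer is at a cell stores $c$ in its writable part and advances the pointer.
\end{itemize}
The $J$ symbols are the commands and the possible reports. A leader alternates between two kinds of frames. In a \emph{command frame} it announces a command and issues it in the first round of the frame. Its report in the first round of the second slot is the \emph{reading} of the frame. In the next frame it announces this reading. The following command is \sym{down} after the reading $\{\sym{port}\}$, \sym{back} after $\{\sym{end}\}$, a \sym{write} after a single cell content, and \sym{reset} in all other cases.

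\smallskip\noindent
\textbf{Step 6. Computing the Solution.}
The commands between two \sym{reset}s form a \emph{sweep}. A correct sweep reads and rewrites every cell of the out-tree once, in a fixed order. The leader chooses what to write with a finite control that treats these $m$ cells as a tape.

With a large enough work alphabet, $M$ stays within the $m$ cells. A sweep can rewrite the cell under the head of $M$ and move the head to the right. For a left move, a marker is moved from the first cell to the right, one cell at a time, until a sweep finds the head just after it. The same device finds the last cell. So a run of $M$, together with one sweep that initializes it from the read-only parts and one that copies its result to the output bits, takes fewer than $c_0^{\,m}$ sweeps for a constant $c_0$.

Each work symbol also holds one digit of a counter in base $c_0$. The initializing sweep sets the counter to zero, and every other sweep increments it. The control idles after a run, and it starts a new run exactly when the counter overflows.

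\begin{algorithm}[t]
\caption{Finite-State Optimization over Buffered Links}\label{alg1}
\textbf{Input:} Each node knows its ports and its $b$-bit input.\\
\textbf{Initialization (round $0$):} Each node becomes a leader, marks its in-ports, empties its inboxes and beats voluntarily, sending one message through each out-port. Its other variables take any fixed values.\\
\textbf{Iteration:} At each activation, the node does the following.
\begin{enumerate}
\item It moves the contents of each buffer to the corresponding inbox. If an inbox would hold two or more messages, it keeps only $\bot$ there.
\item If no inbox is empty, it reads and empties the inboxes, executes Steps 2--6, and sends one message through each out-port.
\end{enumerate}
\textbf{Output:} The output bits of the node's cells.
\end{algorithm}

\begin{theorem}\label{thm1}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold and the links are buffered. Algorithm~\ref{alg1} uses messages of $O(1)$ bits and $O(b+\mathcal{D}_j^-+\log\mathcal{D}_j^+)$ bits of memory at $v_j$. In every execution the outputs are eventually constant. Moreover, there is a list $w$ such that the pairs (input, final output) of the nodes have the same frequencies as the pairs $(w_i,M(w)_i)$. In particular, Algorithm~\ref{alg1} solves P1 under unbounded delays.
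\end{theorem}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\subsection{Limits and Solution over Sample-and-Hold Links}

A buffer may lose the contents of messages, but its owner still sees that something has arrived. A sample-and-hold link may change and change back unnoticed. The next theorem shows that this difference is decisive. In it, $N$ and $\mu$ are the numbers of states and messages of the automaton for nodes with one in-port and one out-port.

\begin{theorem}\label{thm2}
Consider finite-state algorithms over sample-and-hold links.
\begin{enumerate}
\item[(i)] Let $w,w'$ be lists in which the same values occur, with $F(w)\ne F(w')$. Put $C=1+\max\{|w|,|w'|\}$. If an algorithm computes $F$ on all directed rings under all $\B$-bounded schedules, then
\begin{equation}\label{eq:lb}
\B<2NC^{\mu}.
\end{equation}
For P1 one can take $C=4$.
\item[(ii)] Let the inputs be $0$ or $1$, and let $\varepsilon<1/2$. No algorithm eventually keeps all outputs within $\varepsilon$ of the average on all directed rings and under all schedules that are $\B$-bounded for some $\B$.
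\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

The constant output $1/2$ has error at most $1/2$, so part (ii) cannot be improved. When $\B$ is known, a sender can hold each message until it must have been seen. This gives Algorithm~\ref{alg2}.

\begin{algorithm}[t]
\caption{Optimization over Sample-and-Hold Links}\label{alg2}
\textbf{Input:} As in Algorithm~\ref{alg1}, together with $\B$.\\
\textbf{Initialization:} As in Algorithm~\ref{alg1}. For each in-port the node also stores an empty two-message buffer and a parity bit equal to $1$.\\
\textbf{Iteration:} Each out-port displays the last message produced for it by Algorithm~\ref{alg1} and the parity of that round. At each activation, the node does the following.
\begin{enumerate}
\item If the parity on an in-port differs from the stored one, it stores the new parity and adds the message to that port's buffer, unless the buffer is full.
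\item At every $\B$-th activation, it performs one iteration of Algorithm~\ref{alg1} on these buffers.
\end{enumerate}
\textbf{Output:} As in Algorithm~\ref{alg1}.
\end{algorithm}

\begin{theorem}\label{thm3}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold, the links are sample-and-hold, and the schedule is $\B$-bounded for a known $\B$. Then Algorithm~\ref{alg2} has the guarantees of Theorem~\ref{thm1}, with $\lceil\log_2\B\rceil$ further bits of memory. Hence there is a constant $\mu_0$ with the following property. For fixed $K$, a fixed bound on the degrees and a fixed number $\mu\ge\mu_0$ of messages, the least memory per node that solves P1 is $\log_2\B\pm O(1)$ bits.
\end{theorem}

\begin{corollary}\label{cor1}
Under unbounded delays, a function $F$ is computed by a finite-state algorithm on all networks satisfying Assumptions~\ref{as1} and~\ref{as2}
\begin{enumerate}
\item[(i)] over buffered links, if and only if $F$ is frequency-based and computable in deterministic linear space;
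\item[(ii)] over sample-and-hold links, if and only if $F$ is set-based.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{appC} for both statements.
\end{proof}

\begin{remark}
The impossibility needs one-way links, finite memory and unknown delays together. Over two-way links, round counters modulo $3$ keep neighbors in step \cite{Nakamura}, so the algorithm of \cite{HOT} applies. With unbounded memory and messages, a node can display its whole history and thereby emulate a lossless link. Known delays are covered by Theorem~\ref{thm3}.
\end{remark}

\section{Applications}\label{sec:app}

Model aggregation, as formulated in \cite{Rikos}, is P1 with $\alpha_j$ the size of a local dataset and $\rho_j$ a quantized model parameter. Task scheduling uses the full strength of Theorem~\ref{thm1}, because the nodes need different outputs.

\subsection{Integer Task Scheduling}

Server $v_j$ has capacity $\pi_j\ge1$, occupied cycles $u_j\ge0$ and newly arrived work $l_j\ge0$, all integers at most $K$. In \cite{Rikos} the new work is divided so as to equalize utilization. Rounding each share separately need not preserve the total. We therefore consider the integer problem
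\begin{equation}\label{eq:sched}
\min_{z\in\mathbb{Z}_{\ge0}^n}\ \sum_j\frac{(z_j+u_j)^2}{\pi_j}
\quad\text{s.t.}\quad\sum_j z_j=\sum_j l_j .
\end{equation}
Over unrestricted real $z$, its solution equalizes $(z_j+u_j)/\pi_j$.

\begin{corollary}\label{cor2}
Under the hypotheses of Theorem~\ref{thm1}, with $b=O(\log 2K)$, there is a machine $M$ for which the outputs of Algorithm~\ref{alg1} settle on an optimal solution of \eqref{eq:sched}.
\end{corollary}

\begin{proof}
The cost is separable and convex. So a feasible $z$ is optimal if and only if no transfer of one unit improves it \cite{IK}, that is,
\begin{equation}\label{eq:exch}
\frac{2(z_j+u_j)-1}{\pi_j}\le\frac{2(z_i+u_i)+1}{\pi_i}
\end{equation}
for all $i,j$ with $z_j\ge1$. Some $z_i$ is at most $K$, so \eqref{eq:exch} gives $z_j\le3K^2$ for all $j$. Let $M$ enumerate the vectors in this range, in linear space, and return the first feasible one that satisfies \eqref{eq:exch}. Both feasibility and \eqref{eq:exch} depend only on the frequencies of the pairs (input, output). By Theorem~\ref{thm1} they pass from $w$ to the network.
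\end{proof}

\subsection{Comparison with Current Literature}

The algorithms for digraphs in \cite{Rikos,PPACDC,HC} are simpler than ours, and those in \cite{Rikos,PPACDC} terminate. They are not finite-state, and termination uses the diameter. The finite-state algorithm of \cite{DLV} has a memory that is finite for each $n$ but grows with $n$.

Memory independent of $n$ is achieved for averaging in \cite{HOT} and, under adversarial schedules and bounded degrees, for majority in \cite{Czerner}. Both use two-way links. Theorem~\ref{thm2} shows that the majority result has no counterpart on directed rings. Finite automata on digraphs are studied in \cite{ELW}, with a common clock and a distinguished root. Memory lower bounds for one-way networks are known for self-stabilizing algorithms \cite{Bernard}, where the adversary chooses the initial states. In Theorem~\ref{thm2} the nodes start correctly, and the error is caused by the schedule.

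The necessity in Corollary~\ref{cor1}(i) uses only synchronous executions on rings, and the argument works for two-way rings as well. So unbounded delays and one-way buffered links lose no computing power relative to the model of \cite{HOT}, where the exact class of computable functions was left open.

\section{Conclusions and Future Directions}\label{sec:conc}

Finite-state anonymous nodes with numbered ports can reach the quantized optimum on any strongly connected digraph under unbounded delays, provided that each link ends in a two-message buffer. Over sample-and-hold links they can compute only set-based functions, unless a delay bound is known.

Several questions remain. The slots of Algorithm~\ref{alg1} can be exponentially long in $n$, and we have not shown that polynomially many rounds suffice under these delays. We have not settled the case of one-message buffers that overflow silently. Finally, if $\mu$ may grow with $\B$, then \eqref{eq:lb} and $\mu\le N$ give only $\log_2\log_2\B-O(1)$ bits, and we do not know whether this can be attained.

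\appendices

\section{Proof of Theorem~\ref{thm1}}\label{appA}

Lemmas~\ref{l1}--\ref{l3} establish what survives arbitrary delays. Lemma~\ref{l4} passes to a synchronous execution, which Lemmas~\ref{l5}--\ref{l8} analyze. Each node's rounds are numbered $0,1,2,\dots$ for the analysis only.

For an edge $e$, let $c_e$ be the number of messages in transit on $e$, plus one if its buffer or its inbox is nonempty. An arrival is a \emph{collision} if that buffer or inbox is already nonempty. A round reads $\bot$ on $e$ exactly when there has been a collision on $e$ since the previous round.

\begin{lemma}\label{l1}
The sum of $c_e$ over any directed cycle is always positive. There are finitely many collisions, and every node performs infinitely many rounds. A message other than $\bot$ that is read in round $k$ was sent in a round numbered at least $k-1$.
\end{lemma}

\begin{proof}
Initially $c_e=1$. A round lowers $c_e$ by one on the in-edges of a node and raises it by one on the out-edges, so it preserves cycle sums. An arrival changes $c_e$ only if it is a collision, in which case $c_e$ drops by one and stays positive. Hence cycle sums never increase and stay positive. Every edge lies on a cycle, so it has finitely many collisions.

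If one node performs finitely many rounds, so do its out-neighbors, and hence all nodes. Then eventually nothing is in transit or in a buffer, and every node has an empty inbox. Following the corresponding edges backwards gives a cycle with sum zero, a contradiction.

Finally, messages arrive in order, and each of the rounds $1,\dots,k-1$ uses up at least one message of the link.
\end{proof}

In particular, every message is eventually either read or replaced by a $\bot$ that is read after its arrival.

\begin{lemma}\label{l2}
There is a leader at all times.
\end{lemma}

\begin{proof}
We claim that once a node has beaten in its rounds $a<a'$, some node has beaten voluntarily in a round numbered above $a$. We use induction on the time of the beat in round $a'$, and we may assume that the two beats are consecutive. If the second beat is voluntary, the claim holds. Otherwise the node has read two beats of one in-neighbor in rounds after $a$. By Lemma~\ref{l1}, that neighbor beat in rounds $k_1,k_2$ with $a\le k_1<k_2$, both at earlier times. The induction hypothesis gives a voluntary beat in a round above $k_1\ge a$.

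At any time, take a voluntary beat with the largest round number $a$ so far. One exists because of round $0$. Its node was then a leader. Had that node made a forced beat since, the claim would give a voluntary beat in a round above $a$. So it is still a leader.
\end{proof}

Resignation is permanent, so the set of leaders is eventually a fixed nonempty set $S$.

\begin{lemma}\label{l3}
Parents and rotors are eventually constant. Following either the final parents or the final rotors from any node leads to $S$.
\end{lemma}

\begin{proof}
Nodes of $S$ never flip. Between two flips, a node reads a mark on every in-port, and $\bot$ is read finitely often. So if a node flips finitely often, its out-neighbors do too. By strong connectivity all flips end, and the parents become constant. Every non-leader then has an unmarked port, so it has flipped. Suppose that a non-leader $u$ is the final parent of $v$. The last mark of $u$, or the $\bot$ replacing it, marked a port of $v$ that is finally unmarked. So the last flip of $v$ is later than that of $u$. Hence the parents form no cycle.

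New tokens arise only from resignations and from $\bot$, so there are finitely many. A node that turns infinitely often sends infinitely many tokens to each out-neighbor. That neighbor cannot lie in $S$, which would destroy infinitely many tokens, so it also turns infinitely often. This contradicts strong connectivity and $S\ne\emptyset$. Thus the rotors become constant. Every non-leader has turned. Suppose that the final rotor of a non-leader $u$ points to $v\notin S$. Node $v$ reads the last token of $u$, or the $\bot$ replacing it. It turns in that round or, if it is still a leader, when it later resigns. So its last turn is later than that of $u$, and the rotors form no cycle.
\end{proof}

From now on, the \emph{state} of a node consists of its variables in Steps 2--6 at the end of a round, including the signals it sends. A \emph{regular execution} on a strongly connected digraph is one with the following properties.
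\begin{itemize}
\item Each node performs a round for every $k\in\mathbb{Z}$, in which it reads the messages sent in round $k-1$.
\item The states are periodic in $k$.
\item The leaders form a constant nonempty set, and the parents and rotors are constant and lead to it.
\end{itemize}

\begin{lemma}\label{l4}
For each execution of Algorithm~\ref{alg1} there is a regular execution on a strongly connected digraph $\mathcal{H}$ that consists of equally many copies of each node of $\mathcal{G}_d$. Every copy of $v$ runs through exactly the states that $v$ takes infinitely often.
\end{lemma}

\begin{proof}
Fix a time after which no collision occurs and no $\bot$ is read, and let $c_e$ denote the values at that time. Let $q_v[i]$ be the state of $v$ after its $i$-th subsequent round. For an edge $e$ from $u$ to $v$ and $i>c_e$, this round reads the message that $u$ sent in state $q_u[i-c_e]$. By Lemma~\ref{l1}, the edges with $c_e=0$ form no cycle. Evaluating the nodes in a topological order of these edges shows that, for large $i$, the vector $q[i]$ is a fixed function of a bounded number of preceding vectors. So $q$ is eventually periodic, say with period $\Pi$. Replace it by the extension of its periodic part to all $i\in\mathbb{Z}$.

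Form a digraph on $\mathcal{V}\times\mathbb{Z}_\Pi$. For each edge $e$ from $u$ to $v$ and each $a$, join $(u,a+1-c_e)$ to $(v,a)$, using the port numbers of $e$. Give $(v,a)$ the state $q_v[k+a]$ in round $k$. In round $k-1$ its in-neighbor along $e$ has the state $q_u[k+a-c_e]$, which is the one required. So this is a periodic synchronous execution. Its leaders, parents and rotors are copies of the final ones in $\mathcal{G}_d$, so Lemmas~\ref{l2} and~\ref{l3} give the last property of regularity.

Going $\Pi$ times around a cycle of $\mathcal{G}_d$ returns to the same copy. So every edge of the new digraph lies on a cycle, and each connected component is strongly connected. Let $\mathcal{H}$ be a component. Each edge of $\mathcal{G}_d$ induces a bijection between the copies of its two ends in $\mathcal{H}$. Hence all nodes have equally many copies.
\end{proof}

Fix a regular execution. Let $\delta(v)$ be the depth of $v$ in its out-tree and $\gamma(v)$ its depth in its in-tree. We say that leader $s$ \emph{hears} leader $r$ if $r=s$ or some edge leads from the out-tree of $r$ to the in-tree of $s$.

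\begin{lemma}\label{l5}
For each leader $s$ there is an integer $L_s\ge1$ such that all slots of $s$ have length $P_s=\beta^{L_s}$. For every edge from a node $u$ to a node $v$ of the in-tree of $s$,
\begin{equation}\label{eq:L}
\delta(u)+1+\gamma(v)\le L_s .
\end{equation}
The hearing relation, with directions ignored, connects all leaders.
\end{lemma}

\begin{proof}
The first clock of $u$ ticks exactly every $\beta^{\delta(u)}$ rounds. Suppose that each source of a second clock ticks at equal intervals whose length is a power of $\beta$, the longest being $P$. After a tick of the second clock, a slowest source needs more than $(\beta-1)P$ rounds for $\beta$ ticks, and a faster source needs at most $P$. So every tick of the second clock is triggered by a slowest source. That source then needs exactly $\beta P$ rounds for $\beta$ further ticks, and no source needs more. Hence the second clock ticks exactly every $\beta P$ rounds. Induction from the leaves of the in-tree gives the slot length and \eqref{eq:L}.

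Consider an edge from $u$ to $v$, with $v$ in the in-tree of $s$. Then $s$ hears the leader of the out-tree of $u$. It also hears the leader of the out-tree of $v$, through the parent edge of $v$ or because $v=s$. So the leaders of adjacent out-trees are connected, and therefore all leaders are.
\end{proof}

\begin{lemma}\label{l6}
If $s$ hears $r$, then $P_r=P_s$. Moreover, there is an integer $\theta_{sr}$ with $|\theta_{sr}|\le P_s/2$ such that $s$ starts a frame in round $t$ if and only if $r$ starts a frame with the same symbol in round $t+\theta_{sr}$.
\end{lemma}

\begin{proof}
Take $\theta_{ss}=0$, and let $r\ne s$. Write $L=L_s$ and $P=P_s$. If a node beats in rounds $k_1<k_2$, then each out-neighbor beats in $[k_1+1,k_2+1]$. Disjoint successive pairs give disjoint intervals. So $2m$ beats in $[a,a']$ cause at least $m$ beats of each out-neighbor in $[a+1,a'+1]$. By \eqref{eq:L} there is a path of length at most $L$ from $r$ to $s$. Hence $2^L$ beats of $r$ in $[a,a']$ cause a beat of $s$ in $[a,a'+L]$.

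Leader $s$ never resigns, so it never beats while it is off. Leader $r$ beats in every round in which it is on. Since $\beta\ge64$, we have $2^L+L\le P/16$. Therefore:
\begin{quote}
$(*)$ Leader $r$ is on in fewer than $P/16$ rounds of any off-slot of $s$.
\end{quote}

Suppose that $P_r\ge\beta P$. An on-slot of $r$ then contains $\beta-1>J$ consecutive slots of $s$. One of them is off, which contradicts $(*)$. Suppose that $P_r\le P/\beta$. A frame of $r$ then lasts at most $2JP/\beta=P/16$ rounds. So the complete frames of $r$ inside an off-slot of $s$ cover at least $7P/8$ rounds, and $r$ is on in half of them. This again contradicts $(*)$. Both lengths are powers of $\beta$, so $P_r=P$.

Choose $\theta_{sr}$ with $|\theta_{sr}|\le P/2$ that shifts the slots of $s$ onto those of $r$. Corresponding slots overlap in at least $P/2$ rounds. By $(*)$, if a slot of $r$ is on, so is the corresponding slot of $s$. Over a period, each leader is on in exactly half of its slots. So the two on/off sequences coincide. This sequence determines the frames and their symbols.
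\end{proof}

Commands and select bits descend an out-tree at one edge per round. If we view each node $v$ with a delay of $\delta(v)$ rounds, a command therefore acts on the whole tree at once. In this view the select bits form a single path from the leader. The path ends at a cursor, or just after crossing an edge that is not in the out-tree. We call its last node the \emph{probe} of the leader. Each probe shows one value, and nothing else is shown.

The value shown by the probe of $r$ may be reported to another leader. The next lemma shows that $r$ nevertheless reads this value.

\begin{lemma}\label{l7}
The reading of each command frame consists of exactly one value, namely the one shown by that leader's own probe after the command.
\end{lemma}

\begin{proof}
Write $(s,t)$ for a command frame of $s$ that starts in round $t$, and put $P=P_s$. Whenever $s$ hears $r$, call $(s,t)$ and $(r,t+\theta_{sr})$ \emph{linked}. By Lemma~\ref{l6}, linked frames are followed by the same announcement, so they have the same reading.

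The reading of $(s,t)$ is the set of values shown by the nodes $v$ of the in-tree of $s$ in the respective rounds $t+P-\gamma(v)$. If the probe of $r$ is at such a node $v$, at the end of a path of length $d$, then $s$ hears $r$ and $d+\gamma(v)\le L_s$ by \eqref{eq:L}. So what $v$ shows for $r$ is determined by the commands that $r$ has issued up to round $t+P-\gamma(v)-d$. This round lies in $[t+P-L_s,\,t+P]$. Throughout that interval the latest command of $r$ is the one of round $t+\theta_{sr}$, because $L_s<P/2$, $|\theta_{sr}|\le P/2$, and a frame lasts at least $2P$ rounds.

For a command frame $A=(r,t')$, let $\sigma(A)$ be the value shown by the probe after the command. Let $s$ be the leader whose in-tree contains that probe, and put $\varphi(A)=(s,t'-\theta_{sr})$. Then $A$ is linked to $\varphi(A)$, and we have shown that the reading of any command frame $A'$ is
\begin{equation}\label{eq:read}
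\{\sigma(A):\varphi(A)=A'\}.
\end{equation}

Identify frames that differ by a period of the execution, and let $\mathcal{C}$ be a class of the equivalence relation generated by linking. It is finite, $\varphi$ maps it into itself, and all its members have the same reading $R$. Some member lies in the image of $\varphi$, so $R\ne\emptyset$. By \eqref{eq:read}, every member then lies in the image. A surjection of a finite set onto itself is a bijection, so $R$ has exactly one element. Since $\sigma(A)\in R$ for every $A\in\mathcal{C}$, the lemma follows.
\end{proof}

\begin{lemma}\label{l8}
The inputs of every out-tree, listed in postorder, form the same list $w$. The outputs of each out-tree are constant and equal to $M(w)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l7}, each leader chooses its commands according to its own probe. Suppose that a leader never issues \sym{reset}. The pointers in its out-tree never move backwards, so by periodicity they are constant. Then it never issues \sym{write}, which would advance a pointer. Each \sym{down} lengthens the path to the probe, so \sym{back} occurs infinitely often. After a \sym{back} the leader is its own probe and does not read $\{\sym{end}\}$, so the next command is \sym{down}. The following \sym{back} then finds a node with $g=1$ whose pointer is at a port, and advances it. This is a contradiction.

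So \sym{reset} occurs periodically. After it, the commands perform a depth-first traversal. Indeed, the pointer of a node leaves a port exactly when that port is not a tree edge or the child's pointer has reached the final position. It then passes through the cells, each of which is read and written once. When the leader's pointer reaches the final position, the reading is $\{\sym{done}\}$ and the sweep ends. Every sweep therefore visits the cells of the out-tree in postorder.

Whatever the cells and the control contain, the counter of Step~6 eventually overflows and a correctly initialized run begins. By periodicity, every run is correctly initialized. So the output bits always hold $M(w)$, where $w$ is the list of inputs of the tree. The readings announced in any one sweep spell out $w$. By Lemmas~\ref{l5} and~\ref{l6}, all leaders announce the same sequence up to a shift. So they have the same $w$.
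\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm1}.}
Apply Lemma~\ref{l8} to the regular execution of Lemma~\ref{l4}. The output of a copy of $v$ is constant, so the output of $v$ is eventually constant and equal to it. The pairs (input, output) have the same frequencies in $\mathcal{G}_d$ as in $\mathcal{H}$. In $\mathcal{H}$ they have the frequencies of the pairs $(w_i,M(w)_i)$, because the out-trees partition $\mathcal{H}$. Since $x^*$ depends only on the frequencies of the inputs, P1 is solved.

A message consists of a constant number of bits, at most one command and at most one report. A node stores a constant amount for each cell and each in-port, with tick counters saturating at $\beta$. It also stores a pointer, a rotor and a finite control. This gives the stated bounds. \hfill$\square$

\section{Proof of Theorem~\ref{thm2}}\label{appB}

We identify a directed ring with the list of its inputs, so that node $i$ reads node $i-1$. Fix an algorithm and a bound $\B$. An output \emph{recurs} on a ring if some node has this output infinitely often under some $\B$-bounded schedule.

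\begin{lemma}\label{l9}
Let $w,w'$ be lists with the same set $X$ of values. Let $C=1+\max\{|w|,|w'|\}$ and $\B\ge2NC^\mu$. There are rings $R$, $R'$ and $R''$ with the following properties. The rings $R$ and $R'$ have the frequencies of $w$ and $w'$, respectively. Some output recurs on both $R$ and $R''$, and some output recurs on both $R'$ and $R''$. The frequencies of $R''$ can be made arbitrarily close to those of $w'$.
\end{lemma}

\begin{proof}
All rings below have even length and inputs in $X$.

\emph{A reference schedule.} Divide time into \emph{phases} of $N$ steps. In phase $t\ge1$, activate at every step the nodes $i$ with $i\equiv t\pmod 2$. The predecessor of an active node is inactive, so the node reads one message $N$ times. It therefore ends in a state that lies on a cycle of the transition map for that message. The state of node $i$ after phase $t$ depends only on the parity of $i$ and on the inputs of nodes $i-t,\dots,i$. ``After phase $0$'' refers to the initial state.

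\emph{A list after which no new message appears.} Let $\xi$ be a list over $X$ of even length, placed in a ring so that it ends at an even node. Let $O(\xi)$ be the set of messages that this node displays after the phases $0,\dots,|\xi|-1$. This set depends only on $\xi$. It is nonempty, and it can only grow when $\xi$ is extended to the left.

Start with any $\xi$ of length $2$. If some left extension over $X$ of length $C|\xi|$ has a larger set $O$, replace $\xi$ by it and repeat. There are at most $\mu-1$ replacements, so the final list $\xi$ has length $\ell\le2C^{\mu-1}$. Put $T=\{0,2,\dots,\ell-2\}$. An even node changes only in even phases. Reading the ring periodically if it is shorter than $C\ell$, we obtain:
\begin{quote}
$(**)$ If $\xi$ ends at an even node of a ring, then each message displayed by that node after a phase $t<C\ell$ is also displayed by it after some phase in $T$.
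\end{quote}

\emph{Blocks.} The $\ell$-fold repetition of $w$ contains each value of $X$ at least $\ell$ times. So it can be rearranged into a list $y$ that ends with $\xi$. Obtain $y'$ from $w'$ in the same way. Both \emph{blocks} have even length between $\ell$ and $(C-1)\ell$. We consider rings that are concatenations of blocks.

Give a block an \emph{entry value} $\tau\in T$, and give its $j$-th node the \emph{stopping phase} $\tau+j$. The reference state of that node after its stopping phase depends only on the first $j$ inputs of the block and the $\tau+1$ inputs before the block. The latter belong to $\xi$. So this state is determined by $j$, $\tau$ and the type of the block.

The last node of the block has a stopping phase of at most $C\ell-2$. By $(**)$, the message that it then displays is also displayed after some phase $\tau'\in T$. Take the least such $\tau'$. This defines maps $h,h':T\to T$, $\tau\mapsto\tau'$, for the blocks $y$ and $y'$. Call the entry values of a ring \emph{consistent} if the value $\tau'$ of each block is the entry value of the next.

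\emph{Freezing a consistent ring.} Let $t_i\ge1$ be the stopping phase of node $i$. Note that $t_i\equiv i\pmod2$. Follow the reference schedule up to phase $C\ell$, but omit the activations of each node $i$ after phase $t_i$. Inside a block $t_i=t_{i-1}+1$, and at the first node of a block $t_i\le\ell-1<t_{i-1}$. So whenever a node is active, its predecessor is still in its reference state. Each node thus ends in its reference state after phase $t_i$, which we call its \emph{frozen state}.

The last message read by node $i$ is the one displayed by the frozen state of node $i-1$. Inside a block this is immediate, and at the first node of a block it is the definition of $\tau'$. Hence node $i$ returns to its frozen state after some number $n_i\in[1,N]$ of further activations, provided that its predecessor stays frozen.

In each phase $t>C\ell$, activate every node $i\equiv t\pmod2$ during the first $n_i$ steps. After each such phase all nodes are in their frozen states again. No node ever waits more than $NC\ell\le2NC^\mu\le\B$ steps for its next activation. So the outputs of all frozen states recur.

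\emph{The three rings.} Choose $m,m'>\ell$. The map $(h')^{m'}\circ h^{m}$ of the finite set $T$ has a periodic point $\tau$, say of period $p$. Starting from $\tau$ gives consistent entry values on
\[
R''=\bigl(y^{m}(y')^{m'}\bigr)^{p}.
\]
The $m$-th block has the entry value $\tau_1=h^{m-1}(\tau)$. Since $m-1\ge|T|$, this is a periodic point of $h$, say of period $p_1$. So $R=y^{p_1}$ has consistent entry values that start from $\tau_1$. Both rings contain a block $y$ with entry value $\tau_1$, and so they share a frozen state. Its output recurs on both. The same argument for the last block $y'$ gives $R'$. Taking $m'$ large brings the frequencies of $R''$ as close as we wish to those of $w'$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm2}.}
(i) If all nodes are activated at every step, corresponding nodes of a ring and of any repetition of that ring have the same states. Two lists with the same frequencies have repetitions that are rearrangements of each other. So $F$ is frequency-based. If $\B\ge2NC^\mu$, apply Lemma~\ref{l9}. An output that recurs must be correct, so
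\[
F(w)=F(R)=F(R'')=F(R')=F(w'),
\]
a contradiction. For P1, take all $\alpha_j=1$ and let $\rho$ be $(1,1,-1)$ or $(1,-1,-1)$. The quantized optima are $0$ and $-1$, and $C=4$.

(ii) Choose a rational $\eta>0$ with $3\eta<1-2\varepsilon$. Apply Lemma~\ref{l9}, with $\B$ large enough, to lists with averages $\eta$ and $1-\eta$. Make the average of $R''$ exceed $1-2\eta$. An output that recurs on $R$ and $R''$ is within $\varepsilon$ of both averages. These differ by more than $1-3\eta>2\varepsilon$, a contradiction. \hfill$\square$

\section{Proofs of Theorem~\ref{thm3} and Corollary~\ref{cor1}}\label{appC}

\noindent\textit{Proof of Theorem~\ref{thm3}.}
Under Algorithm~\ref{alg2}, each message is displayed for at least $\B$ consecutive steps, so the receiver samples it. Successive messages have different parities, so each is treated as an arrival exactly once, and in order. The emulated iterations therefore form an execution of Algorithm~\ref{alg1} over buffered links, and Theorem~\ref{thm1} applies. The extra memory is a counter modulo $\B$ and $O(\mathcal{D}_j^-)$ bits.

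Let $\mu_0$ be the number of messages that Algorithm~\ref{alg2} uses for P1. This gives the upper bound. By \eqref{eq:lb}, every algorithm for P1 has $\log_2N>\log_2\B-2\mu-1$, which is the lower bound. \hfill$\square$

\medskip
\noindent\textit{Proof of Corollary~\ref{cor1}.}
(i) If $F$ is frequency-based and computable in linear space, let $M$ write $F(w)$ in every position, doubling $w$ first if it has length one. Then apply Theorem~\ref{thm1}.

Conversely, suppose that an algorithm computes $F$. Run it on a directed ring, with all nodes active at every step and immediate delivery. Comparing the ring with its repetitions, as in Appendix~\ref{appB}, shows that $F$ is frequency-based. A configuration of this execution has $O(n)$ bits, so after $2^{O(n)}$ steps the execution is periodic and its outputs are final. A Turing machine can simulate that many steps in space $O(n)$.

(ii) Necessity follows from Theorem~\ref{thm2}(i), since \eqref{eq:lb} cannot hold for all $\B$. For sufficiency, each node displays the set of input values that it knows and adds those displayed to it. By strong connectivity every node eventually holds the set of all inputs. \hfill$\square$

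\end{document}
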